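# No Free Lunch with Few Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Focused no free lunch (NFL) theorems characterize the benchmarks on which a collection of black box search algorithms ties, using one condition per algorithm. We determine how few algorithms are needed for a tie among them to force a tie among all algorithms. For $n$ points, $q$ values, $\gamma$ steps, and benchmarks that may repeat functions, the number lies between $W$ and $2W+1$, where $W=q^{-\gamma}\sum_{j\le\gamma}\binom nj(q-1)^j$. For complete runs it is two or three. With $n\ge3$ and at most finitely many exceptions, it is two exactly when $q=2$, or when $q=3$ and $n$ is a power of two.

**Keywords**

Benchmarks, black box search, focused sets, no free lunch, permutation groups.

## 1 Introduction

A black box search algorithm learns about its objective function only through the values it samples. Two such algorithms tie on a benchmark when they produce the same sequences of values equally often, so that no performance measure separates them. No free lunch (NFL) theorems say when ties occur. Throughout, algorithms are deterministic and never revisit a point. A tie among all of them extends to randomized algorithms by averaging.

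Wolpert and Macready (1997) showed that all algorithms tie on the set of all functions. For complete runs, sharpened NFL (Schumacher, 2000) identifies the benchmarks with this property as the permutation closed ones, and nonuniform NFL (Streeter, 2003; Igel and Toussaint, 2004) admits weights. Griffiths and Orponen (2005) related NFL for Boolean functions and limited running time to block designs.

Whitley and Rowe (2008) restricted attention to a given collection of algorithms, and found that it may tie on very small benchmarks, which they called focused sets. Duéñez-Guzmán and Vose (2013) characterized those benchmarks, both for complete runs and for runs of $\gamma$ steps. Joyce and Herrmann (2018) refined the theory further by restricting the performance measure; McDermott (2020) surveys these developments.

The criterion of Duéñez-Guzmán and Vose contains one multiset identity for each algorithm in the collection. With $n$ points and $q$ values there are $\prod_{i<\gamma}(n-i)^{q^i}$ algorithms of $\gamma$ steps. We ask how many of these identities are really needed, a question that to our knowledge has not been treated before. Easy bounds come from algorithms that visit the points in a fixed order: about $\binom n\gamma$ of those are necessary and sufficient, and three suffice for complete runs.

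Section 3 strengthens the criterion by replacing the set of all algorithms with an explicit collection of at most $2W+1$ adaptive algorithms, with $W$ as in the abstract. It also shows that $W$ are necessary. For fixed $q$, the saving over fixed orders can be exponential in $\gamma$, and runs that omit $k$ points need at most $q^k+2$ algorithms however large $n$ is.

Section 4 treats complete runs, where the question is whether a single pair of algorithms can stand in for all of them. For $q=2$ it can, by a known Gray code (Ruskey and Williams, 2009). For $q,n\ge3$ we find a parity obstruction, which vanishes only when $q=3$ and $n$ is a power of two. We then prove that for large $n$ there is no other obstruction.

## 2 Theoretical Background

Let $\mathcal X=\{1,\dots,n\}$ and $\mathcal Y=\{0,\dots,q-1\}$, where $n,q\ge2$. Elements of $\mathcal Y$ are called letters, and a function $f:\mathcal X\to\mathcal Y$ is identified with the word $f(1)\cdots f(n)$. A word is *nonconstant* if it contains two different letters. A *class* is the set of all rearrangements of a word. The expression $[\,\cdot\,]$ is 1 if its argument is true and 0 otherwise. Permutations are composed from right to left.

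At each step an algorithm $\mathcal A$ evaluates an unvisited point, chosen according to the values seen so far. Its performance vector $\tilde{\mathcal A}(f)$ lists the values of $f$ in the order seen, and $\tilde{\mathcal A}_\gamma(f)$ consists of the first $\gamma$ of them. The set of all algorithms is $\mathfrak D$. An *enumeration* visits the points in a fixed order, and $\mathcal I$ is the enumeration $1,2,\dots,n$. The following fact goes back to Radcliffe and Surry (1995).

THEOREM 1 (UNIQUENESS AND COMPLETENESS): *For every algorithm $\mathcal A$, the map $\tilde{\mathcal A}$ is a permutation of $\mathcal Y^n$ that preserves each class.*

A *benchmark* $\mathcal F$ is a finite multiset of words, with multiplicity function $\omega$. It is *simple* if no word is repeated. It is *focused* with respect to (wrt) a nonempty collection $\mathfrak A\subset\mathfrak D$ and $\gamma$ iff the multiset $\{\!\{\tilde{\mathcal A}_\gamma(f):f\in\mathcal F\}\!\}$ is the same for all $\mathcal A\in\mathfrak A$. Sharpened NFL, in its nonuniform version, reads as follows.

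THEOREM 2 (SHARPENED NFL): *$\mathcal F$ is focused wrt $\mathfrak D$ and $n$ iff $\omega$ is constant on each class.*

Let $\mathcal G_{\mathfrak A}$ be the group generated by the permutations $\tilde{\mathcal A}^{-1}\tilde{\mathcal B}$ with $\mathcal A,\mathcal B\in\mathfrak A$. The next two results are Theorems 7 and 8 of Duéñez-Guzmán and Vose (2013). They were stated for simple benchmarks. Repetitions change nothing, because $\mathcal A$ produces the performance vector $y$ exactly $\omega(\tilde{\mathcal A}^{-1}y)$ times.

THEOREM 3 (FOCUSED NFL): *$\mathcal F$ is focused wrt $\mathfrak A$ and $n$ iff $\omega$ is constant on each orbit of $\mathcal G_{\mathfrak A}$.*

THEOREM 4 ($\gamma$-STEP FOCUSED NFL): *Let $\mathcal A\in\mathfrak A$. Then $\mathcal F$ is focused wrt $\mathfrak A$ and $\gamma$ iff*

$$\{\!\{\tilde{\mathcal A}_\gamma(f):f\in\mathcal F\}\!\}=\{\!\{\tilde{\mathcal A}_\gamma(f):f\in\tilde{\mathcal A}^{-1}\tilde{\mathcal B}\mathcal F\}\!\}\tag{1}$$

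*for every $\mathcal B\in\mathfrak A$.*

## 3 Decisive Collections

DEFINITION 1: *Let $1\le\gamma\le n$. A nonempty collection $\mathfrak A$ is* decisive *for $\gamma$ iff every benchmark focused wrt $\mathfrak A$ and $\gamma$ is focused wrt $\mathfrak D$ and $\gamma$. The least size of a decisive collection is $N(n,q,\gamma)$.*

A *$\gamma$-cylinder* is the set of words having prescribed letters at $\gamma$ given points, which form its *support*. The *leaves* of $\mathcal A$ are the $q^\gamma$ sets $\{f:\tilde{\mathcal A}_\gamma(f)=y\}$. Each is a $\gamma$-cylinder whose prescribed letters are those of $y$.

Identify sets with their indicator functions, and let $P(n,\gamma)$ be the real span of the $\gamma$-cylinders. The products $\prod_{i\in S}[f(i)=a_i]$ with $|S|\le\gamma$ and all $a_i\ne0$ form a basis. Hence $\dim P(n,\gamma)=q^\gamma W(n,\gamma)$, where we define

$$W(n,\gamma)=q^{-\gamma}\sum_{j=0}^{\gamma}\binom nj(q-1)^j,\qquad U(n,\gamma)=\binom n\gamma\theta^{\gamma-1},\qquad\theta=1-\frac1q.$$

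A collection *spans* iff the leaves of its members span $P(n,\gamma)$.

PROPOSITION 1: *Every decisive collection spans. A spanning collection containing $\mathcal I$ becomes decisive when two suitable enumerations are added.*

PROOF: Suppose $\mathfrak A$ does not span. Then some integer-valued function $d$ is orthogonal to all leaves of $\mathfrak A$, but not to some $\gamma$-cylinder $C$. For a large integer $c$, the function $\omega=c+d$ defines a benchmark. Every leaf of $\mathfrak A$ has weight $cq^{n-\gamma}$. The set $C$, which is a leaf of an enumeration, has a different weight. So $\mathfrak A$ is not decisive.

For the second claim, add enumerations that visit $1,\dots,\gamma$ first, in orders given by two generators of the symmetric group on those points. Suppose $\omega$ is focused wrt the enlarged collection, and let $\nu(y)$ be the common weight of the leaves belonging to $y$. Then $\nu$ is a symmetric function on $\mathcal Y^\gamma$.

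We use the signed form of de Finetti's theorem (see Kerns and Székely, 2006): there are real numbers $c_i$ and probability vectors $p_i$ on $\mathcal Y$ with $\nu=\sum_ic_ip_i^{\otimes\gamma}$. Indeed, a symmetric function orthogonal to every $p^{\otimes\gamma}$ defines a homogeneous polynomial vanishing on the simplex, and is therefore zero.

Under $\omega'=\sum_ic_ip_i^{\otimes n}$, the leaf belonging to $y$ has weight $\nu(y)$ for every algorithm. Thus $\omega-\omega'$ is orthogonal to the leaves of a spanning collection, and hence to the leaves of all algorithms. So $\omega$ is focused wrt $\mathfrak D$ and $\gamma$. □

Define $t(n,0)=t(n,n)=1$ and

$$t(n,\gamma)=t(n-1,\gamma)+\lceil\theta\,t(n-1,\gamma-1)\rceil\qquad(0<\gamma<n).$$

LEMMA 1: *There is a spanning collection of at most $t(n,\gamma)$ algorithms that contains $\mathcal I$.*

PROOF: If $\gamma\in\{0,n\}$, take $\{\mathcal I\}$. Otherwise, begin with the collection for $(n-1,\gamma)$, and let its members visit point $n$ last. Their leaves span $P(n-1,\gamma)$.

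Let $\mathcal B_1,\dots,\mathcal B_s$ be the collection for $(n-1,\gamma-1)$. Assign a letter $o_i$ to each $\mathcal B_i$, using each letter at least $\lfloor s/q\rfloor$ times. For each letter $a$, list the $\mathcal B_i$ with $o_i\ne a$. Each list has at most $s-\lfloor s/q\rfloor=\lceil\theta s\rceil$ entries. Add $\lceil\theta s\rceil$ algorithms: the $j$th evaluates point $n$ and, on seeing $a$, runs the $j$th entry of the list for $a$. If there is no such entry, it continues arbitrarily.

Let $C$ be a leaf of $\mathcal B_i$. The span now contains $[f(n)=a]\,C$ for each $a\ne o_i$. It also contains $C$, since $C\in P(n-1,\gamma)$. By subtraction it contains $[f(n)=o_i]\,C$. It therefore contains $[f(n)=a]\,P(n-1,\gamma-1)$ for every $a$. Together with $P(n-1,\gamma)$, these spaces contain all $\gamma$-cylinders. □

THEOREM 5 (DECISIVE NFL): *Let $1\le\gamma\le n$, and write $W=W(n,\gamma)$ and $U=U(n,\gamma)$. There is an explicit collection $\mathfrak C$ containing $\mathcal I$, with*

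$$|\mathfrak C|\le\min\{2W+1,\ q^{n-\gamma}+2\},$$

*such that a benchmark is focused wrt $\mathfrak D$ and $\gamma$ iff Equation (1) holds for $\mathcal A=\mathcal I$ and all $\mathcal B\in\mathfrak C$. Every decisive collection has at least $\max\{W,U\}$ members. In particular,*

$$W\le N(n,q,\gamma)\le2W+1.$$

PROOF: Proposition 1 and Lemma 1 give a decisive collection $\mathfrak C$ of size at most $t(n,\gamma)+2$. Applying Theorem 4 to it gives the criterion.

Since $\lceil\theta s\rceil\le\theta(s+1)$ for integers $s$, the function $F=t+1$ satisfies

$$F(n,\gamma)\le F(n-1,\gamma)+\theta F(n-1,\gamma-1)\qquad(0<\gamma<n).\tag{2}$$

By Pascal's rule, $W$ satisfies (2) with equality, and $W(n,0)=W(n,n)=1$. Hence $t+1\le2W$. Induction also gives $t\le q^{n-\gamma}$, because for $\gamma<n$ the number $\theta q^{n-\gamma}$ is an integer and $q^{n-1-\gamma}+\theta q^{n-\gamma}=q^{n-\gamma}$.

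A decisive collection spans, and each member has $q^\gamma$ leaves. This gives the lower bound $W$. The quotient $P(n,\gamma)/P(n,\gamma-1)$ has dimension $\binom n\gamma(q-1)^\gamma$. One algorithm contributes at most $q^\gamma-q^{\gamma-1}$ dimensions to it, because its leaves for $\gamma-1$ steps are independent sums of its leaves for $\gamma$ steps and vanish in the quotient. This gives the lower bound $U$. □

The same quotient shows that a decisive collection of enumerations must use every support, and so has at least $\binom n\gamma$ members.

The criterion of Theorem 5 also applies to every nonempty collection closed under relabeling of $\mathcal X$. Such a collection is decisive, since the leaf of any algorithm belonging to $y$ is also the leaf of some member belonging to $y$.

At both ends of the range of $\gamma$, the factor two disappears.

COROLLARY 1: *If $\gamma\le n/4$, then*

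$$U\le N(n,q,\gamma)\le(1+3\gamma/n)\,U+1.$$

*If $q$ and $k$ are fixed and $n$ is large, then $q^k\le N(n,q,n-k)\le q^k+2$.*

PROOF: The function $U(n,\gamma)+2W(n-1,\gamma-1)$ satisfies (2) with equality for $1<\gamma<n$. It is at least $t+1$ when $\gamma=1$, where $t=n$, and when $\gamma=n$. So it is at least $t+1$ throughout.

For $\gamma\le n/4$, each term in the sum defining $W(n-1,\gamma-1)$ is at most a third of the next. Hence

$$2W(n-1,\gamma-1)\le3\binom{n-1}{\gamma-1}\theta^{\gamma-1}=\frac{3\gamma}{n}U,$$

and the first claim follows from $N\le t+2$. The second holds because $W(n,n-k)\to q^k$ and $N$ is an integer. □

### 3.1 Benchmarks Without Repetition

The upper bounds above apply in particular to simple benchmarks, but the lower bound used repetitions. When at most a tenth of the space is searched, forbidding repetitions saves no more than a constant factor. The proof combines the pigeonhole argument of Siegel's lemma with the Gilbert–Varshamov argument.

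PROPOSITION 2: *If $n\ge10\gamma$ and $1\le|\mathfrak A|\le\frac49W(n,\gamma)$, then some simple benchmark is focused wrt $\mathfrak A$ and $\gamma$, but not wrt $\mathfrak D$ and $\gamma$.*

PROOF: Put $E=(q-1)^\gamma$. Each term in the sum defining $W$ is at most a ninth of the next, so $q^\gamma W\le\frac98\binom n\gamma E$. Hence some $\gamma$-set $S$ is the support of at most $E/2$ leaves of $\mathfrak A$.

Consider the $E$ linearly independent functions

$$\prod_{i\in S}\big([f(i)=a_i]-[f(i)=0]\big)\qquad(a_i\ne0).$$

They have $(E+1)^E$ linear combinations with coefficients in $\{0,\dots,E\}$. On the leaves with support $S$, these take at most $(E^2+1)^{E/2}<(E+1)^E$ patterns of values. Subtracting two combinations with the same pattern gives a nonzero integer-valued function $d$ that vanishes on those leaves. It depends only on the letters in $S$, and $|d|\le E^2$. It also sums to zero over every $\gamma$-cylinder whose support is not $S$.

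There is a $(2\gamma+1)\times9\gamma$ matrix over $\mathbb Z_q$ that remains surjective after any $\gamma$ columns are deleted. Indeed, modulo a prime $p$, a random matrix fails with probability at most

$$p^{2\gamma+1}\binom{9\gamma}{\gamma}p^{-8\gamma}\le(9e/32)^\gamma<1.$$

Combine successful matrices for the primes dividing $q$ by the Chinese remainder theorem. Surjectivity modulo each of those primes implies surjectivity modulo $q$.

Apply this matrix to $9\gamma$ fixed positions of $f$ outside $S$, and read the result as a base-$q$ number $H(f)$. Thus $0\le H(f)<q^{2\gamma+1}$, and $q^{2\gamma+1}\ge2E^2$. Let

$$\mathcal F=\{f:H(f)<E^2+d(f)\}.$$

On a $\gamma$-cylinder $C$, the value of $H$ is equidistributed even after the letters in $S$ are fixed. Therefore

$$|\mathcal F\cap C|=q^{-2\gamma-1}\sum_{f\in C}\big(E^2+d(f)\big).$$

This number is the same for all leaves of $\mathfrak A$. It is different for a cylinder with support $S$ on which $d\ne0$. □

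## 4 Two Algorithms or Three

From now on $\gamma=n$. By Theorems 2 and 3, $\mathfrak A$ is decisive iff the orbits of $\mathcal G_{\mathfrak A}$ are the classes. Since an orbit is a simple benchmark, it no longer matters whether repetitions are allowed.

Call a permutation of the form $\tilde{\mathcal A}^{-1}\tilde{\mathcal B}$, on words of any fixed length, a *move*. Call it *transitive* if it has a single cycle on each class. A pair of algorithms is decisive iff its move is transitive.

We repeatedly use cycle joining, a device familiar from shift register sequences (Fredricksen, 1982). Multiplying a permutation by a transposition $(x\ x')$ joins the cycles of $x$ and $x'$ if they are different. Otherwise it splits their common cycle into one containing $x$ and one containing $x'$.

PROPOSITION 3: *Always $2\le N(n,q,n)\le3$. If $n=2$ or $q=2$, the value is 2.*

PROOF: One algorithm generates the trivial group. Three suffice: take $\mathcal I$ and two enumerations whose orders generate the symmetric group on $\mathcal X$. For $n=2$, one such enumeration is enough.

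For $q=2$, define $\mathcal B_n$ inductively, starting with the only algorithm on one point. Let $\mathcal B_{n+1}$ follow $\mathcal B_n$ for $n-1$ steps. It then visits the remaining old point followed by $n+1$, but reverses these two visits if the values seen so far are nondecreasing. Thus $\tilde{\mathcal B}_{n+1}$ is $\tilde{\mathcal B}_n\times\mathrm{id}$ followed by the transpositions $(p01\ \ p10)$ with $p$ nondecreasing.

If $\tilde{\mathcal B}_n$ is transitive, then $\tilde{\mathcal B}_n\times\mathrm{id}$ has two cycles on each class of nonconstant words, distinguished by the last letter. Exactly one of the transpositions acts on that class, and it joins them. □

Up to inversion and an exchange of 0 and 1, this binary permutation is the cool-lex successor rule of Ruskey and Williams (2009).

### 4.1 Parity

Work in $\mathbb F_2[\xi_0,\dots,\xi_{q-1}]$, and give the class of $f$ the monomial $\prod_i\xi_{f(i)}$. For a class-preserving permutation $\pi$, let $\operatorname{par}(\pi)$ be the sum of the monomials of the classes on which $\pi$ is odd. This homomorphism is a polynomial encoding of the parity sequences used in reversible computing (Boykett et al., 2016).

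Let $e_j$ and $h_j$ be the elementary and complete symmetric polynomials. The coefficients of $e_1^n$ are the sizes of the classes modulo 2. A permutation with one cycle on each class therefore has parity

$$\Delta_n=e_1^n+h_n.$$

PROPOSITION 4: *The parity of every move is divisible by $e_2$.*

PROOF: Consider the map that exchanges two fixed positions beyond a prefix $p$ in every word beginning with $p$. Counting its transpositions in each class shows that its parity is $e_2\,e_1^{\,n-|p|-2}\prod_i\xi_{p(i)}$. Every $\tilde{\mathcal A}$ is a product of such maps: once the values $p$ have been seen and placed at the front, bring the next value sampled to position $|p|+1$. □

PROPOSITION 5: *For $q,n\ge3$, the polynomial $e_2$ divides $\Delta_n$ iff $q=3$ and $n$ is a power of two.*

PROOF: First let $q=3$. Modulo 2, the series $H=\sum h_jz^j$ and $E=\sum e_jz^j$ satisfy $EH=1$, so $H=EH^2$. Comparing coefficients gives $h_{2j}=h_j^2+e_2h_{j-1}^2$, and hence $\Delta_{2j}\equiv\Delta_j^2\pmod{e_2}$. The polynomial $e_2=\xi_0(\xi_1+\xi_2)+\xi_1\xi_2$ is irreducible, so it divides $\Delta_{2j}$ iff it divides $\Delta_j$. Since $\Delta_1=0$, it remains to exclude odd $n\ge3$.

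Suppose $\Delta_n=e_2Q$ for such an $n$. Then $Q$ is symmetric. The coefficient of $\xi_0^{n-1}\xi_1$ in $\Delta_n$ is $n+1=0$, so $\xi_0^{n-2}$ does not occur in $Q$. The coefficient of $\xi_0^{n-2}\xi_1\xi_2$ in $e_2Q$ is then the sum of the equal coefficients of $\xi_0^{n-3}\xi_1$ and $\xi_0^{n-3}\xi_2$ in $Q$, which is 0. In $\Delta_n$ it is $n(n-1)+1=1$, a contradiction.

Now let $q\ge4$, and suppose $e_2$ divides $\Delta_n$. Setting all but three variables to 0 shows that $n$ is a power of two, so $4$ divides $n$. Setting four variables to 1 and the others to 0 gives $e_2=0$ but $\Delta_n=\binom{n+3}3=1$, a contradiction. □

The rest of this section shows that parity is the only obstruction when $n$ is large. Section 4.2 joins cycles using a product of boundedly many moves. Section 4.3 fits such products into a single move on longer words, and Section 4.4 assembles the pieces.

### 4.2 Joining Cycles with Boundedly Many Moves

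The inverse of a move is a move, and new moves can be built by the following rule.

> (∗) Apply a fixed permutation to a set $S$ of positions, and apply to the other positions a move that may depend on the letters in $S$. The result is a move.

To see this, let both algorithms visit $S$ first, each in its own fixed order. On seeing the values $y$, they continue as the pair of algorithms attached to $y$. In particular, every permutation of positions is a move.

In this subsection words have length $r\ge q(2q+4)$. A word, or its class, is *rich* if no letter occupies $r-1$ or more positions. For letters $a\ne v$ and a nonconstant word $u$ of length $r-j-3$, define the *basic triple*

$$T(u,a,v,j)=\{u\,avv\,v^j,\ \ u\,vav\,v^j,\ \ u\,vva\,v^j\}.$$

Its words are rich. A *layer* is a family of disjoint triples. A *turn* of a layer acts on each triple by an arbitrary even permutation, and fixes all other words. The basic triples with given $a$, $v$, and $|u|\bmod3$ form a *basic layer*.

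The next proof isolates a condition by a commutator, a technique used by Barrington (1989) and by Boykett et al. (2016).

LEMMA 2: *Every turn of a basic layer is a product of 32 moves.*

PROOF: Divide the positions into a head of length $|u|\bmod3$, consecutive cells of length three, and a tail of length less than three. If the tail contains no letter other than $v$, the *active cell* is the last cell different from $vvv$, when there is one. Write a word with active cell $z$ as $uzv^j$. Let $\iota$ denote the cyclic shift of a word.

For a function $\eta$ from prefixes to $\mathbb Z_3$, define

$$P_\eta(uzv^j)=u\,(\iota^{\eta(u)}z)\,v^j.$$

Let $Z_\eta$ do the same, but only when $z$ is a rearrangement of $avv$. Let $X$ replace $u$ by $\iota u$, again only when $z$ is a rearrangement of $avv$. These maps fix all other words. The turns are the maps $Z_\eta$ for which $\eta$ is zero except on nonconstant prefixes. Applying (∗) from right to left shows that $X$ is a move, and so is $P_1$, whose exponent is constantly 1.

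For a function $\epsilon$ from prefixes to $\{\pm1\}$, let $G_\epsilon$ exchange the first two letters of every cell whose preceding prefix $u$, in the input word, has $\epsilon(u)=-1$. This is a move by (∗), applied from left to right. It also acts on prefixes, and it does not change which cell, if any, is active. Exchanging two letters of a cell inverts its cyclic shift, so

$$G_\epsilon^{-1}P_\eta G_\epsilon=P_{\eta'},\qquad G_\epsilon^{-1}Z_\eta G_\epsilon=Z_{\eta'},\qquad\text{where }\eta'(u)=\epsilon(u)\,\eta(G_\epsilon u).$$

Every element of $\mathbb Z_3$ is a sum of two signs. Hence every $P_\eta$ is a product of two conjugates of $P_1$, which takes 6 moves.

Choose $\eta$ so that $\eta(\iota u)\ne\eta(u)$ for all nonconstant $u$, by properly coloring the cycles of $\iota$ with three colors. Then

$$X^{-1}P_\eta XP_{-\eta}=Z_\delta,\qquad\text{where }\delta(u)=\eta(\iota u)-\eta(u).$$

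This takes 14 moves, and $\delta(u)\ne0$ exactly when $u$ is nonconstant.

The word $G_\epsilon u$ is a rearrangement of $u$, and depends only on values of $\epsilon$ at shorter prefixes. Choosing $\epsilon$ in order of increasing length, we can therefore give $\epsilon(u)\delta(G_\epsilon u)$ any prescribed signs on nonconstant prefixes. Two such conjugates of $Z_\delta$, of 16 moves each, give any turn. □

LEMMA 3: *There are $D$ layers, with $D$ depending only on $q$, whose turns are products of 36 moves and which have the following property. Let $\Gamma$ be the graph on rich words in which two words are adjacent iff they share a triple. Then the components of $\Gamma$ are the rich classes.*

PROOF: Let $\Phi$ be the group of permutations of the last $2q+2$ positions. Let $\Psi$ consist of the identity and the moves $\psi_{a,\sigma}$, which apply $\sigma$ to the first $r-3$ positions of words ending in $a$. Here $a$ is any letter, and $\sigma$ is one of two fixed generators of the symmetric group on those positions.

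Take the images of the basic layers under all maps $\iota^i\varphi\psi$ with $i\in\{0,1\}$, $\varphi\in\Phi$, and $\psi\in\Psi$, where $\iota$ shifts the whole word cyclically to the left. Conjugation adds four moves to the count in Lemma 2. Every triple lies in one rich class.

Fix a rich class, and let $S_{a,v}$ be the union of the triples $T(u,a,v,j)$ in it. For $j>0$, the triple $T(u,a,v,j)$ meets $T(uv,a,v,j-1)$. Also, $\psi_{a,\sigma}T(u,a,v,0)$ meets both $T(u,a,v,0)$ and $T(\sigma u,a,v,0)$. So each nonempty set $\varphi S_{a,v}$ lies in one component.

Let $v_*$ be a most frequent letter of the class. For each other letter $b$ of the class, choose a word of the class of the form

$$x_b=v_*v_*\,y\,b\,v_*^{2q+2}.$$

By richness, $y$ contains a letter other than $v_*$, so $x_b$ and $\iota x_b$ belong to $S_{b,v_*}$. Since $\Phi$ fixes $x_b$, the set $C_b=\bigcup_\varphi\varphi S_{b,v_*}$ lies in one component.

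Suppose $T(u,a,v,0)$ lies in the class. Some letter $b\ne v_*$ occurs in $u$. For any such $b$, the class contains a word $y\,bv_*v_*\,avv$. This word lies in $S_{a,v}$, and exchanging its last two groups of three letters takes it into $S_{b,v_*}$. Hence every $\varphi S_{a,v}$ meets $C_b$. Taking $v=v_*$ shows that the sets $C_b$ meet one another.

So the union $C$ of all the sets $\varphi S_{a,v}$ lies in one component. Only layers with $i=0$ have been used, so $\iota C$ also lies in one component. The two components coincide, since both contain $\iota x_b$.

It remains to show that $C\cup\iota C$ is the whole class. Suppose the last $2q+2$ letters of a word are not all equal. Among them are three copies of some $v$ and a letter $a\ne v$. Permute them so that the word ends in $avv$. The remaining prefix contains $v$ and, by richness, another letter, so the word lies in $C$.

Otherwise the word is $u\,a\,v^s$ with $a\ne v$ and $s\ge3$, where $u$ contains a letter other than $v$. It is then the image under $\iota$ of $vu\,a\,v^{s-1}\in S_{a,v}$. □

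A *round* is a product of one turn from each layer, in a fixed order.

LEMMA 4 (JOINING): *There is a number $R$, depending only on $q$, with the following property. If $\pi$ is a permutation of a rich class and $x,x'$ are adjacent words of that class, then some product $g$ of $R$ rounds, restricted to the class, is such that every cycle of $g\pi$ contains $x$ or $x'$.*

PROOF: Work within the class, where $\Gamma$ is connected and has degree at most $2D$. "Bounded" means bounded in terms of $D$, and a permutation is *cheap* if it is a product of boundedly many rounds. Identify an edge with its transposition, and a matching with the product of its edges.

*Claim 1. A product of even permutations with disjoint supports, each of diameter at most 4 in $\Gamma$, is cheap.*

Choose a base point in each support. The triples meeting its ball of radius 4 form a connected hypergraph of bounded size, contained in the ball of radius 5. The 3-cycles on the triples of a connected hypergraph generate the alternating group on its vertices (Boykett et al., 2016, Lemma 5). So each factor is a bounded product of rotations of those triples.

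Color the base points with boundedly many colors, so that points of one color are more than 10 apart. The factors of one color use disjoint balls, and can be carried out in the same rounds. This proves Claim 1.

*Claim 2. A subset of even size of a maximal matching $M$ is cheap.*

Link two edges of $M$ if their distance is at most 2. The resulting graph on $M$ has bounded degree. It is connected, because no two unmatched words are adjacent. Pair off the given edges, connect each pair by a path of links, and retain the links used an odd number of times.

The edges of $M$ commute, so the given subset is the product of the double transpositions belonging to the retained links. Partition those links into boundedly many sets of disjoint links, and apply Claim 1. This proves Claim 2.

Now choose edges of $\Gamma$ that form a spanning tree on the cycles of $\pi$, and partition them into boundedly many matchings. Multiplying $\pi$ on the left by these matchings gives a single cycle. If the number of edges is odd, multiply also by $\tau=(x\ x')$. In both cases we obtain an even permutation $g$, a product of boundedly many matchings, such that every cycle of $g\pi$ contains $x$ or $x'$.

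By inserting $\tau\tau$ where needed, write $g$ as a bounded product of even factors $\tau^i\mu\tau^j$, where $\mu$ is a matching and $i,j\in\{0,1\}$. Extend $\mu$ to a maximal matching, and choose an edge $\tau'$ of it that meets $\tau$. Then

$$\tau^i\mu\tau^j=(\tau\tau')^i\,\big((\tau')^{i}\mu(\tau')^{j}\big)\,(\tau'\tau)^j.$$

The outer factors are cheap by Claim 1, and the middle factor is cheap by Claim 2. □

Turns act independently on different triples. Permutations obtained from Lemma 4 in different classes can therefore be performed simultaneously by $36DR$ moves. The combined permutation is even on each class, and fixes every word that is not rich.

### 4.3 Markers

Put

$$L=36DR+3,\qquad\ell=L!+1,\qquad k=\ell+2L,\qquad K=k+L-1,$$

and fix a prime $m\ge3K$. These numbers depend only on $q$. From now on assume $n\ge m$, $n\ge q(2K+2)$, and $r=n-K\ge q(2q+4)$.

We need words that cannot occur close together and yet cannot be avoided. The idea comes from Krieger's marker lemma in symbolic dynamics (Krieger, 1982).

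Call a word of length $\ell$ *skew* if its first and last letters differ. A *marker* is a word of length $k$ of one of two kinds:

1. It is $v^{k-1}w$ with $w\ne v$.
2. Its central factor, in positions $L+1,\dots,L+\ell$, is skew, and is lexicographically greater than every skew factor starting between 1 and $L-1$ places to either side.

Markers are nonconstant. A *context* is a word of length $K$ ending in a marker. The contexts $v^{K-1}w$ with $w\ne v$ are called *plain*.

Let $\mathcal B_0$ visit $2,\dots,m$ first. If the values seen are nonconstant, it continues with $1,m+1,\dots,n$. Otherwise it continues with $m+1,\dots,n,1$. Thus $\beta=\tilde{\mathcal B}_0$ shifts the first $m$ letters cyclically in the first case, and the whole word in the second.

LEMMA 5: *(a) Distinct occurrences of markers start at least $L$ places apart. (b) Every nonconstant word of length $m$ has a cyclic shift that begins with a context. (c) For every cycle of $\beta$ on nonconstant words, there is a nonconstant word $u$ of length $m$ such that each cyclic shift of $u$ begins some word of the cycle.*

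PROOF: (a) Suppose two markers start fewer than $L$ places apart. If both are of the second kind, each central factor exceeds the other. If exactly one is, its central factor lies in the constant run of the other marker. If neither is, the last two letters of the earlier marker lie in the constant run of the later one. Each case is impossible.

(b) Read the word cyclically. Since $L!$ is coprime to $m$, it has a skew factor. Take a greatest one. This cannot equal a factor starting $d$ places away, where $0<d<L$: it would then have period $d$, and its end letters would agree because $d$ divides $\ell-1$. So it is the central factor of a marker. Since $K\le m$, a suitable shift begins with a context.

(c) While the first $m$ letters are all equal, $\beta$ shifts the whole word. So the cycle contains a word $uz$ with $u$ nonconstant and of length $m$. If $u$ is not a shift of any $v^{m-1}w$, then $\beta$ keeps shifting $u$. Otherwise the words $v^iwv^{m-1-i}z$, for $i=m-1,\dots,0$, are consecutive on the cycle. □

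Given a class-preserving permutation $g_c$ of $\mathcal Y^r$ for each context $c$, define $\hat g(cz)=c\,g_c(z)$. Let $\hat g$ fix the words that do not begin with a context.

LEMMA 6 (INSERTION): *If every $g_c$ is a product of $L$ moves, then $\hat g\beta$ is conjugate to a move by a class-preserving permutation.*

PROOF: Write $\hat g=J_{L-1}\cdots J_0$, where each $J_j$ applies a single move after each context. For $0\le j<L$, let $\Omega_j$ be the set of words with a marker starting at position $L-j$. These sets are disjoint by Lemma 5(a). For a context $c=c_1\cdots c_K$ and $|z'|=m-K$,

$$\beta^j(c\,z'z'')=c_{j+1}\cdots c_K\;z'\;c_1\cdots c_j\;z'',$$

because before each of these $j$ steps the marker lies within positions $2,\dots,m$. In particular $\beta^j\Omega_0=\Omega_j$, and $H_j=\beta^jJ_j\beta^{-j}$ is supported on $\Omega_j$.

Call a word a *site* if it consists of fewer than $L$ letters followed by a marker. No site is a proper prefix of another, by Lemma 5(a). By the displayed formula and (∗), the product $H=H_{L-1}\cdots H_0$ has the form

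$$H(yz)=y\,\tilde{\mathcal A}_y^{-1}\tilde{\mathcal B}_y(z)$$

for each site $y$, with suitable algorithms $\mathcal A_y$ and $\mathcal B_y$. It fixes words that begin with no site.

Let $\mathcal A$ follow $\mathcal I$, but switch to $\mathcal A_y$ on the remaining points if the values seen form a site $y$. Let $\mathcal B$ likewise follow $\mathcal B_0$ and switch to $\mathcal B_y$, with the remaining points numbered in the order in which $\mathcal B_0$ would visit them. That order is already determined, since $y$ is nonconstant and $|y|<m$. Then $\tilde{\mathcal A}^{-1}\tilde{\mathcal B}=H\beta$.

Finally, let $J$ be supported on $\Omega_j$ with $j\ge1$. Then $J'=\beta^{-1}J\beta$ is supported on $\Omega_{j-1}$. Since permutations with disjoint supports commute,

$$JH_{j-1}\cdots H_0\beta=H_{j-1}\cdots H_0\beta J',$$

which is conjugate by $J'$ to $(J'H_{j-1})H_{j-2}\cdots H_0\beta$. Applying this for $j=L-1,\dots,1$ transforms $H\beta$ into $J_{L-1}\cdots J_0\beta=\hat g\beta$. □

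### 4.4 Pairs with Large Orbits

Whitley and Rowe (2008) exhibited pairs of algorithms with very small focused sets. The next theorem gives the opposite extreme, for every codomain.

THEOREM 6: *For every $q$ there is an $n_0(q)$ such that, for $n\ge n_0(q)$, some pair of algorithms has at most two minimal nonempty focused sets in each class. If in addition $e_2$ divides $\Delta_n$, then some pair is decisive.*

PROOF: By Theorem 3 and Lemma 6, it suffices to choose the $g_c$ so that $\hat g\beta$ has at most two cycles on each class, and one cycle in the divisible case. Start with every $g_c$ equal to the identity. The three steps below multiply each $g_c$ on the left by at most $2$, $1$, and $36DR$ moves, respectively.

In any class under discussion, $v$ denotes a fixed most frequent letter. It occurs at least $2K+2$ times. Other letters are called *rare*, and are counted with multiplicity. Every context contains a rare letter.

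*Step 1. Classes with at most two rare letters.*

Consider the class of $v^{n-2}w^2$. By Lemma 5(c) and $m\ge3K$, every cycle of $\beta$ in it contains a word $v^{K-1}w\,z$. Such a word is determined by the position of $w$ in $z$. The first-return map of $\beta$ to these words is thus a permutation $\pi$ of $r$ positions, and it does not depend on $w$. Choose $\sigma$ so that $\sigma\pi$ is an $r$-cycle.

Write $\sigma=\sigma'\sigma''$, where each factor fixes two positions. For instance, let $\sigma''$ agree with $\sigma$ at positions 1 and 2 and move at most four positions. For each factor, take the move that applies it to the positions of $z$ provided its two fixed positions both hold $v$. For every plain context $c=v^{K-1}w$, let $g_c$ be the product of these two moves. Do this for every letter $v$.

This $g_c$ acts as $\sigma$ on words with exactly one letter other than $v$. It fixes all other words that are not rich.

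Now $\hat g\beta$ has one cycle on the class of $v^{n-2}w^2$. On the class of $v^{n-2}ww'$ with $w'\ne w$, replacing $w'$ by $w$ commutes with $\hat g\beta$ and is two-to-one. So there are at most two cycles there. On the class of $v^{n-1}w$, the map $\hat g$ is trivial and $\beta$ is the cyclic shift, giving one cycle. Classes of constant words are singletons.

The remaining steps alter only words $cz$ with $z$ rich, so they leave all these classes untouched.

*Step 2. Parity.*

Skip this step unless $e_2$ divides $\Delta_n$. By Lemma 6 and Proposition 4,

$$\operatorname{par}(\hat g\beta)+\Delta_n=e_2Q$$

for some homogeneous $Q$ of degree $n-2$. By Step 1, the left side contains no monomial $\xi_v^{n-1}\xi_w$ or $\xi_v^{n-2}\xi_w^2$. So $Q$ contains no monomial $\xi_v^{n-2}$ or $\xi_v^{n-3}\xi_w$.

Each monomial of $Q$ therefore has at least two rare letters, and its most frequent letter occurs more than $K$ times. It is thus the monomial of a word $cp$ with $c$ a plain context and $p$ nonconstant. Choose one such word for each monomial.

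Follow $g_c$ by the map that exchanges the last two letters of $z$ whenever $z$ begins with a word $p$ chosen for $c$. This is a single move by (∗), and it alters only rich words. Each chosen word adds $e_2$ times its monomial to the parity. Afterwards, $\operatorname{par}(\hat g\beta)=\Delta_n$.

*Step 3. Classes with at least three rare letters.*

Fix such a class $\Lambda$. The *block* of a context $c$ is the set of words $cz$ in $\Lambda$. When the block is nonempty, the words $z$ form one class. Call $c$ *good* if that class is rich. Since $z$ contains at least $K+2$ copies of $v$, this just means that $z$ contains at least two rare letters. In particular, $v^{K-1}w$ is good for every rare letter $w$ of $\Lambda$. By Steps 1 and 2, $\hat g$ fixes every word of $\Lambda$ outside the good blocks.

We first show that every cycle of $\hat g\beta$ in $\Lambda$ meets a good block. A cycle that did not would also be a cycle of $\beta$. Take $u$ from Lemma 5(c), shifted by Lemma 5(b) to begin with a context. That context is not good, so the other $m-K\ge2K$ letters of $u$ include at most one rare letter. Hence $u$ contains $K-1$ consecutive copies of $v$. As $u$ is nonconstant, some shift of it begins with a good context $v^{K-1}w$, a contradiction.

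Next define arcs between good contexts. Let $c$ be good, and let $w$ be a rare letter occurring after $c$ in the words of its block. The block contains words $cx$ and $cx'$ with

$$x=v^Kw\,y\,avv,\qquad x'=v^Kw\,y\,vav,$$

where $a$ is rare. The words $x$ and $x'$ are adjacent in $\Gamma$.

For $s\le K+1$, both $\beta^s(cx)$ and $\beta^s(cx')$ begin with letters $s+1,\dots,s+K$ of $c\,v^Kw$. Take the least $s\ge1$ for which this factor is a context $c'$, and draw an arc $c\to c'$. There are two possibilities:

- If $s=K+1$, then $c'=v^{K-1}w$, which is good.
- If $s\le K$, then $c'=c_{s+1}\cdots c_Kv^s$. This context is good, $w$ still occurs after it in the words of its block, and its last rare letter lies further left than that of $c$.

Repeating with the same $w$ therefore leads to $v^{K-1}w$. Fix a rare letter $w_*$ of $\Lambda$, and call $v^{K-1}w_*$ the *root*. If $w\ne w_*$, we can continue from $v^{K-1}w$ using $w_*$. So there is a directed path from every good context to the root.

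Treat the good contexts other than the root in order of decreasing distance to the root. We maintain the following invariant: every cycle of $\hat g\beta$ in $\Lambda$ meets the block of an untreated good context.

To treat $c$, choose an arc $c\to c'$ that decreases the distance, with its words $x,x'$. Let $\pi$ be the first-return map of the current $\hat g\beta$ to the block of $c$, regarded as a permutation of the words $z$. Take $g$ from Lemma 4, and replace $g_c$ by $g\,g_c$ on that class of words. The first-return map becomes $g\pi$.

Cycles that miss this block are unchanged. Every other cycle now contains $cx$ or $cx'$. From there it follows $\beta$ until it enters the block of $c'$, which is untreated. So the invariant is preserved.

At the end, every cycle meets the block of the root. Applying Lemma 4 there, with any adjacent pair, leaves at most two cycles in $\Lambda$.

For a fixed context $c$, different classes $\Lambda$ involve different classes of words $z$. All the changes to $g_c$ in this step therefore cost $36DR$ moves together, and they are even on each class. If Step 2 was performed, the final permutation has on each class at most two cycles and the parity of a single cycle. It then has exactly one cycle on each class. □

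The classification now follows.

THEOREM 7 (TWO OR THREE): *The least number of algorithms whose tie on a benchmark forces that benchmark to be permutation closed is*

- *two, if $n=2$, or $q=2$, or $q=3$ and $n\ge n_0(3)$ is a power of two;*
- *three, if $n\ge3$ and either $q\ge4$, or $q=3$ and $n$ is not a power of two.*

PROOF: The number is $N(n,q,n)$. The first case follows from Propositions 3 and 5 and Theorem 6. In the second case, Propositions 4 and 5 exclude a transitive move, and Proposition 3 supplies three algorithms. □

## 5 Conclusion

For the collection of all algorithms, $\gamma$-step focused NFL calls for one comparison per algorithm. Decisive NFL (Theorem 5) reduces this to an explicit collection whose size is optimal within a factor of about two, for all $n$, $q$, and $\gamma$. Corollary 1 is asymptotically exact when $\gamma=o(n)$, and exact within two algorithms when $q$ and $n-\gamma$ are fixed and $n$ is large. For complete runs, Theorem 7 determines the exact number for all but finitely many pairs $(n,q)$, and Theorem 6 shows that on large spaces a single pair of algorithms leaves at most two orbits in each class.

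Some cases are not settled. The threshold $n_0(3)$ is effective but very large, and for $q=3$ the powers of two with $4\le n<n_0(3)$ are not decided here. Theorem 5 does not determine the exact constant for intermediate $\gamma$. For benchmarks without repetition, all the upper bounds hold, but matching lower bounds have been proved only for $n\ge10\gamma$ (up to a constant factor) and for complete runs.
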